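# Time Conditioning in Flow Models: Characterization and Necessity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based generative models move a density along a velocity field that takes time as an input. We determine what is lost when this input is removed. For arbitrary densities on $\mathbb R^d$, $d\ge2$, and arbitrary observation times, we give an exact variational formula for the least total variation error with which a time-independent flow can pass through them. The formula depends on the densities only through their likelihood ratios. It is the same for measurable flows, for gradient flows of one smooth potential, and for shallow ReLU neural ODEs with constant weights. Two snapshots can always be fitted, which answers an open question on constant controls for neural transport. Three cannot, at any choice of times. We also characterize the continuous probability paths that need no time input. The variance-exploding diffusion path, over an unbounded range of noise levels and with any schedule, is among them only for isotropic Gaussian data.

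## 1 INTRODUCTION

Continuous normalizing flows, flow matching and deterministic diffusion samplers integrate an equation $\dot x=v(x,t)$ (Chen et al., 2018; Song et al., 2021; Lipman et al., 2023). Time is sometimes withheld from the field. Zhang et al. (2018) generate samples with the gradient flow of a learned potential, and static potentials also drive models of cell populations (Hashimoto et al., 2016). Sun et al. (2025) ask whether denoising models need their noise-level input, and find that many work well without it.

The basic time-independent model is

$$X_0\sim\rho,\qquad \dot X_t=v(X_t).$$

It is fitted to *snapshots*: the law of $X_{t_i}$ should be close to a given density $p_i$ for $i=0,\dots,n$. Generation is the case $n=1$. Trajectory inference has $n>1$, and following a prescribed probability path is the limit of many snapshots.

With a time input, transport between densities is well understood (Moser, 1965; Ruiz-Balet and Zuazua, 2024), and consecutive snapshots can be treated separately. Without it, the existence theory known to us concerns two snapshots. De Nitti and Fernández-Real (2024) construct an exact autonomous transport between continuous positive densities with convex supports. Their field may be discontinuous, and its flow need not be unique when $d\ge2$. They obtain Lipschitz approximate solutions when $d=1$. Álvarez-López et al. (2024, §3.2, Question 3) leave open the control of densities by shallow ReLU fields with constant weights. Approximating a given transport map does not solve this, since single autonomous flows are nowhere dense among homeomorphisms of the cube (Rouhvarzi and Kratsios, 2025). With several snapshots there is a further difficulty: where they overlap, one field must perform several different transports.

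Our first contribution is the exact approximation error, for any number of snapshots. The simplest time-independent dynamics translates a fixed pulse of mass along a line. The likelihood ratios between its snapshots obey certain inequalities, and these turn out to be the only constraints.

> **Theorem** (Informal Statement of Theorem 2.2). *In dimension at least two, the least error of a time-independent flow equals the largest violation, by the snapshots, of an inequality obeyed by all translating pulses. Gradient flows and shallow ReLU fields achieve this error in the limit.*

Our second contribution locates the threshold for universality. For equally spaced times, the error vanishes exactly when $(p_0,\dots,p_{n-1})$ and $(p_1,\dots,p_n)$ have the same law of likelihood ratios. This always holds when $n=1$. In contrast, one explicit triple forces a total variation error of at least $1/10$ at every choice of times, even for stochastic dynamics.

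Our third contribution concerns whole probability paths. We characterize those that a time-independent field can follow, and apply the underlying invariance to diffusion. Existing explanations of noise-unconditional models rest on the noise level being recoverable from a high-dimensional sample (Sun et al., 2025; Kadkhodaie et al., 2026). Our formula gives a bound of this kind. In any fixed dimension, however, the error on the variance-exploding path stays bounded away from zero as the noise range grows, unless the data are isotropic Gaussian.

All of these are statements about approximation. They do not bound network size or sample size.

**Outline.** The rest of this section gives two examples and explains the choice of metric. Section 2 defines the model and states the characterization. Section 3 gives its consequences for finitely many snapshots, and Section 4 treats paths. Proofs are in Appendix A.

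### 1.1 Gaussian Shifts and Mixtures

Let $p_i=\mathcal N(m_i,I)$ be observed at times $t_i=i$. The same invertible map must carry each $p_i$ to $p_{i+1}$, and it preserves total variation distances. Hence $|m_i-m_j|$ can depend only on $|i-j|$. By Theorem 2.2 this condition is also sufficient for approximation, since it provides an isometry sending each $m_i$ to $m_{i+1}$. Even the sequence $m,m',m,m',\dots$ is allowed, although gradient flows have no nonconstant periodic orbits.

One might expect all constraints to come from repeated time gaps. To see that they do not, let $P$ and $Q$ have disjoint supports. Suppose a flow $\Phi$ carries $(P+Q)/2$ to $P$ in time $a$, and to $Q$ in time $b$. Then $\Phi_a\circ\Phi_b$ carries the mixture into the support of $P$, while $\Phi_b\circ\Phi_a$ carries it into the support of $Q$. These maps are equal, a contradiction.

### 1.2 Why Total Variation

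Total variation controls the probability of every event, and a lower bound on it gives a lower bound on KL divergence by Pinsker's inequality. Weak convergence cannot detect the absence of a time input at all (Corollary 2.5). A close fit in a weak metric is therefore no evidence, by itself, for an unrestricted static potential.

## 2 APPROXIMATION BY TIME-INDEPENDENT FLOWS

Throughout, $d\ge2$ and a density is a Lebesgue probability density on $\mathbb R^d$. We write $\|\cdot\|$ for the $L^1$ norm, or the total variation norm of a signed measure. The total variation distance is $\frac12\|\cdot\|$. Pushforward by $A$ is written $A_\#$; it never increases $\|\cdot\|$.

### 2.1 Model Definition

Fix $n\ge1$, densities $\mathbf p=(p_0,\dots,p_n)$ and times $\mathbf t=(t_0,\dots,t_n)$ with $0=t_0<\dots<t_n$. Let $\Gamma$ be the additive subgroup of $\mathbb R$ generated by the times. We consider three classes of dynamics.

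- $\mathcal A$ consists of all families $(\Phi_s)_{s\in\Gamma}$ of Borel bijections of $\mathbb R^d$ that preserve null sets and satisfy $\Phi_{s+s'}=\Phi_s\circ\Phi_{s'}$.
- $\mathcal G$ consists of the flows of $\nabla V$ with $V\in C_c^\infty(\mathbb R^d)$.
- $\mathcal R$ consists of the flows of finite sums $v(x)=\sum_j c_ja_j\,(a_j\cdot x+b_j)_+$, with $a_j\in\mathbb R^d$ and $b_j,c_j\in\mathbb R$.

The fields in $\mathcal R$ are one-hidden-layer ReLU networks with tied weights, and are themselves gradients. The class $\mathcal A$ contains $\mathcal G$, $\mathcal R$ and the flow of every complete, locally Lipschitz, time-independent field.

**Definition 1.** The *approximation error* of a class $\mathcal C$ is

$$E_{\mathcal C}(\mathbf p,\mathbf t)=\inf_{\Phi\in\mathcal C}\ \inf_{\rho}\ \sum_{i=0}^n\|\Phi_{t_i\#}\rho-p_i\|,$$

where $\rho$ ranges over densities.

Requiring $\rho=p_0$ does not change whether this error is zero.

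### 2.2 Model Invariants

Let $\mathcal H_n$ be the set of functions $H:\mathbb R_+^{n+1}\to\mathbb R$ with

$$H(\lambda z)=\lambda H(z)\quad(\lambda\ge0),\qquad |H(z)-H(z')|\le|z-z'|_1 ,$$

and put

$$I_H(\mathbf p)=\int H\big(p_0(x),\dots,p_n(x)\big)\,dx .$$

For example, $H(z)=|z_i-z_j|$ gives $\|p_i-p_j\|$.

These integrals encode the likelihood ratios. Draw $X$ from the average of the $p_i$, and call the law of $\mathbf p(X)/|\mathbf p(X)|_1$ the *posterior law* $\Lambda_{\mathbf p}$. This is the standard measure of Blackwell (1951). We have $I_H(\mathbf p)=(n+1)\int H\,d\Lambda_{\mathbf p}$. Every Lipschitz function on the simplex has a Lipschitz homogeneous extension, so the numbers $I_H(\mathbf p)$ determine $\Lambda_{\mathbf p}$.

**Lemma 2.1.** *Let $A$ be a Borel bijection that preserves null sets in both directions. Then $I_H(A_\#p_0,\dots,A_\#p_n)=I_H(\mathbf p)$ for all $H\in\mathcal H_n$.*

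This cancellation of the Jacobian is classical. Xi and Bloem-Reddy (2023) state it for density ratios under Borel isomorphisms and use it to prove identifiability of generators. Botvinick-Greenhouse and Yang (2026) use it to prove uniqueness of transport maps and vector fields. Our question is the corresponding one of existence.

### 2.3 Characterizing the Error

**Definition 2.** A *pulse* is a finitely supported probability vector $w$ on $\Gamma$. Its *window* at $s\in\Gamma$ is

$$W_s=\big(w(s-t_0),\dots,w(s-t_n)\big).$$

Define

$$M_{\mathbf t}(H)=\sup_w\sum_{s\in\Gamma}H(W_s),\qquad D(\mathbf p,\mathbf t)=\sup_{H\in\mathcal H_n}\big[I_H(\mathbf p)-M_{\mathbf t}(H)\big].$$

If the pulse moves at unit speed, $W_s$ lists the masses found at $s$ at the observation times. Thus $M_{\mathbf t}(H)$ is the supremum of $I_H$ over translating pulses.

**Theorem 2.2.** *For all $d\ge2$, $\mathbf p$ and $\mathbf t$,*

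$$E_{\mathcal A}(\mathbf p,\mathbf t)=E_{\mathcal G}(\mathbf p,\mathbf t)=E_{\mathcal R}(\mathbf p,\mathbf t)=D(\mathbf p,\mathbf t).$$

The error depends on the snapshots only through $\Lambda_{\mathbf p}$, and on the times only through their integer linear relations. No smoothness, positivity or moment assumption is needed.

The theorem fails for $d=1$. Uniform densities on $(0,1)$, $(4,5)$ and $(2,3)$, in this order, have $D=0$ by the calculation in Corollary 2.5. They cannot be approximated in $\mathcal G$, because autonomous trajectories on a line are monotone.

The upper bound has two steps. The first replaces the snapshots by a pulse whose sites are disjoint boxes in $\mathbb R^d$. A box is a bounded, open, axis-parallel rectangle.

**Lemma 2.3.** *For each $\varepsilon>0$ there are a pulse $w$, a finite set $S\subset\Gamma$ containing $\operatorname{supp}w+\{t_0,\dots,t_n\}$, and uniform densities $(U_s)_{s\in S}$ on disjoint boxes, such that*

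$$q_i=\sum_{s\in S}w(s-t_i)U_s\qquad\text{satisfy}\qquad\sum_i\|q_i-p_i\|\le D(\mathbf p,\mathbf t)+\varepsilon .$$

The second step builds a gradient flow that visits these boxes on schedule.

**Lemma 2.4.** *Let $s_1<\dots<s_m$ and $0<\eta\le\min_k(s_{k+1}-s_k)$. Let $U_1,\dots,U_m$ be uniform densities on disjoint boxes whose closures lie in an open ball $B$. For each $\varepsilon>0$ there are $V\in C_c^\infty(B)$ and a probability measure $\pi$ such that the flow of $\nabla V$ satisfies*

$$\Big\|\frac1\eta\int_{s_k}^{s_k+\eta}\Phi_{\tau\#}\pi\,d\tau-U_k\Big\|\le\varepsilon\qquad(k=1,\dots,m).$$

The chain of boxes plays the role of a Rokhlin tower, and the lower bound uses Følner averaging. Both are standard devices in ergodic theory (Ornstein and Weiss, 1980). Pulses are analogous to the moving maxima used to approximate stationary extremal processes (Deheuvels, 1983).

### 2.4 Nearly Disjoint Snapshots

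Let $\operatorname{err}(\mathbf p)=\frac1{n+1}\int(\sum_ip_i-\max_ip_i)$. This is the Bayes error of guessing a uniformly chosen index $i$ from one sample of $p_i$.

**Corollary 2.5.** *We have $D(\mathbf p,\mathbf t)\le2(n+1)\operatorname{err}(\mathbf p)$. Moreover, for all $\mathbf p$ and $\mathbf t$ there are flows $\Phi^k\in\mathcal G$ with $\Phi^k_{t_i\#}p_0\to p_i$ weakly for every $i$.*

Being able to read the time from a sample is thus sufficient for dropping the time input. The Gaussian shifts of Section 1.1 show that it is not necessary.

## 3 UNIVERSALITY AND THE NUMBER OF SNAPSHOTS

### 3.1 Equally Spaced Times

For equal spacing the supremum over pulses can be eliminated. Set

$$\Delta(\mathbf p)=\sup_{G\in\mathcal H_{n-1}}\big[I_G(p_1,\dots,p_n)-I_G(p_0,\dots,p_{n-1})\big].$$

**Theorem 3.1.** *If $t_i=ih$ for some $h>0$, then*

$$\tfrac12\Delta(\mathbf p)\le D(\mathbf p,\mathbf t)\le n\,\Delta(\mathbf p).$$

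*In particular, the error is zero if and only if $(p_0,\dots,p_{n-1})$ and $(p_1,\dots,p_n)$ have the same posterior law.*

### 3.2 Two Snapshots

Every function in $\mathcal H_0$ is linear, so $\Delta=0$ when $n=1$.

**Corollary 3.2.** *For any densities $p_0,p_1$ and any $T,\varepsilon>0$, each of $\mathcal G$ and $\mathcal R$ contains a flow with $\|\Phi_{T\#}p_0-p_1\|\le\varepsilon$. For compactly supported densities, the same holds in the $q$-Wasserstein distance for every $1\le q<\infty$.*

This answers the question of Álvarez-López et al. (2024) for $d\ge2$, in their formulation of approximate control.

### 3.3 Three Snapshots

**Theorem 3.3.** *Let $P,Q$ be mutually singular densities. Assign any three distinct times to $(P+Q)/2$, $P$ and $Q$. Every dynamics in $\mathcal A$, from every initial density, misses one of the three by at least $1/10$ in total variation distance. If the mixture comes first, the same is true of every time-homogeneous Markov process on $\mathbb R^d$.*

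Time-independent flows are therefore universal for two snapshots and for no larger number. Learning the observation times does not change this, and neither does adding noise or jumps. By the triangle inequality, a positive bound persists when $P$ and $Q$ are well-separated Gaussians.

## 4 PROBABILITY PATHS

In this section $\mathcal A$ is defined with $\Gamma=\mathbb R$.

### 4.1 Paths That Need No Time Input

**Definition 3.** A path of densities $(p_t)_{t\in[0,T]}$ is *shift-invariant* if, for every finite list of times, the posterior law of $(p_{t_0+s},\dots,p_{t_n+s})$ is the same for all $s$ that keep these times in $[0,T]$.

**Theorem 4.1.** *Let $t\mapsto p_t$ be continuous in $L^1$, and let $\mathcal C$ be any of $\mathcal A,\mathcal G,\mathcal R$. Then*

$$\inf_{\Phi\in\mathcal C}\ \sup_{t\in[0,T]}\|\Phi_{t\#}p_0-p_t\|=0$$

*if and only if the path is shift-invariant.*

### 4.2 Noise Conditioning in Diffusion Models

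Let $P$ be any probability measure on $\mathbb R^d$. The variance-exploding path is $g_u=P*\mathcal N(0,uI)$ (Song et al., 2021; Karras et al., 2022). Fix $u_0>0$. For $L>u_0$ define

$$e(L)=\inf\ \sup_{t\in[0,1]}\|\Phi_{t\#}\rho-g_{u(t)}\|.$$

The infimum is over $\Phi\in\mathcal A$, densities $\rho$, and all schedules, meaning homeomorphisms $u:[0,1]\to[u_0,L]$. The dynamics need not be related to the score of $g_u$.

**Theorem 4.2.** *If $P=\mathcal N(m,cI)$ for some $c\ge0$, then $e(L)=0$ for all $L$. For every other $P$, $\liminf_{L\to\infty}e(L)>0$.*

By Corollary 3.2, a time-independent field can carry $g_L$ arbitrarily close to $g_{u_0}$. The time input is needed to pass through the intermediate noisy distributions.

## 5 CONCLUSION

In dimension at least two, the cost of removing time from a flow model is determined by the likelihood ratios of its targets. Static potentials and shallow ReLU fields are as expressive, in this respect, as arbitrary measurable flows. The cost is zero for two snapshots, and can be positive for three. For a continuous path it is zero precisely under shift-invariance.

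### 5.1 Limitations

The potentials we construct are highly oscillatory, and we do not bound their derivatives or the required network width. The upper bounds hold in total variation; we do not claim them in KL divergence or as exact equalities of distributions. Apart from Theorem 3.3, we treat deterministic invertible dynamics. Additional hidden coordinates are excluded, since one of them could serve as a clock. Theorem 4.2 concerns only the variance-exploding path, and its lower bound depends on $P$ and $d$.

## A PROOFS

### A.1 Proof of Lemma 2.1

Let $J$ be the density of the pushforward of Lebesgue measure by $A$. Then $A_\#p_i=J\cdot(p_i\circ A^{-1})$. By homogeneity,

$$I_H(A_\#\mathbf p)=\int J\cdot\big(H(\mathbf p)\circ A^{-1}\big)=\int H(\mathbf p).\qquad\square$$

### A.2 Proof of Lemma 2.3

The function $D(\cdot,\mathbf t)$ is 1-Lipschitz for $\sum_i\|\cdot\|$. By approximation we may therefore assume that $\mathbf p$ is a histogram:

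$$\mathbf p=\sum_{j=1}^J a_j\,\frac{\mathbf 1_{Q_j}}{|Q_j|},\qquad a_j\in\mathbb R_+^{n+1},$$

with disjoint boxes $Q_j$.

**Allocations.** An *allocation* consists of a pulse $w$, a map $j:\Gamma\to\{1,\dots,J\}$ and a finitely supported function $\lambda:\Gamma\to\mathbb R_+$. Its load $m\in\mathbb R_+^J$ and its cost are

$$m_j=\sum_{s:\,j(s)=j}\lambda(s),\qquad \text{cost}=\sum_s|W_s-\lambda(s)a_{j(s)}|_1 .$$

Call $s$ *active* if $W_s\ne0$ or $\lambda(s)\ne0$. Let $C(m)$ be the infimum of the cost among allocations with load $m$.

Since $\Gamma$ is infinite, extra load can always be placed at inactive sites. Hence $C$ is finite on $\mathbb R_+^J$, and

$$C(m+e_j)\le C(m)+|a_j|_1. \tag{1}$$

The function $C$ is also convex. Given two allocations and $\theta\in(0,1)$, translate one so that their active sets are disjoint. Multiply their functions $w,\lambda$ by $\theta$ and $1-\theta$ respectively, and add them. The load and cost of the result are the corresponding convex combinations.

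**Duality.** Let $\zeta$ be a subgradient of $C$ at the interior point $\mathbf 1=(1,\dots,1)$. By (1), $\zeta_j\le|a_j|_1$. As in Kantorovich duality, define

$$H(z)=\sup_{j,\ \lambda\ge0}\big[\lambda\zeta_j-|z-\lambda a_j|_1\big].$$

Then $|H(z)|\le|z|_1$, and $H$ is homogeneous and 1-Lipschitz. So $H\in\mathcal H_n$. Since $H(a_j)\ge\zeta_j$,

$$I_H(\mathbf p)=\sum_jH(a_j)\ge\zeta\cdot\mathbf 1 .$$

Fix a pulse. Any choice of $(j,\lambda)$ at each of its nonzero windows defines an allocation. Therefore

$$\sum_sH(W_s)\le\sup_m\,[\zeta\cdot m-C(m)]=\zeta\cdot\mathbf 1-C(\mathbf 1).$$

It follows that $C(\mathbf 1)\le I_H(\mathbf p)-M_{\mathbf t}(H)\le D(\mathbf p,\mathbf t)$.

**Boxes.** Take an allocation with load $\mathbf 1$ and cost below $D+\varepsilon$, and let $S$ be its active set. We can arrange $\lambda>0$ on $S$ by moving arbitrarily small amounts of load between sites with the same value of $j$. Cut each $Q_j$ into slabs indexed by the sites $s\in S$ with $j(s)=j$, giving slab $s$ the volume fraction $\lambda(s)$. Let $U_s$ be uniform on that slab. Then, almost everywhere,

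$$\mathbf p=\sum_{s\in S}\lambda(s)a_{j(s)}U_s,\qquad (q_0,\dots,q_n)=\sum_{s\in S}W_sU_s .$$

The slabs are disjoint, so $\sum_i\|q_i-p_i\|$ equals the cost. $\square$

### A.3 Proof of Lemma 2.4

We first construct a gradient funnel that compresses a cylinder by an arbitrary factor within a fixed length. Write points as $(\xi,y)\in\mathbb R\times\mathbb R^{d-1}$.

**Lemma A.1.** *There is $r_0>0$ with the following property. For each $\theta>0$ there is $b\in C_c^\infty((0,1))$ such that every gradient trajectory of*

$$F(\xi,y)=\xi-\tfrac12b(\xi)|y|^2$$

*starting from $\xi=0$, $|y|\le r_0$ has $\dot\xi\ge1/2$ and nonincreasing $|y|$, and reaches $\xi=1$ with $|y|\le\theta$.*

*Proof.* Fix a smooth nondecreasing $\beta$ on $[0,1)$ that vanishes near $0$ and equals $1/(1-\xi)$ on $[1/2,1)$. Put $\omega(\xi)=\exp(-\int_0^\xi\beta)$. On $[1/2,1)$, $\omega$ is a multiple of $1-\xi$. Hence $K=\sup\beta'\omega^2$ is finite. Set $r_0=1/(2\sqrt K)$.

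Choose $\xi_*\in(1/2,1)$ with $r_0\omega(\xi_*)\le\theta$. Let $b=\chi\beta$, where $\chi$ is smooth and nonincreasing, equals $1$ up to $\xi_*$, and vanishes beyond $(1+\xi_*)/2$. The gradient equations are

$$\dot y=-b(\xi)y,\qquad\dot\xi=1-\tfrac12b'(\xi)|y|^2 .$$

Since $b\ge0$, $|y|$ is nonincreasing. The case $y=0$ is immediate. Otherwise, while $\xi\le\xi_*$,

$$\frac{d}{d\tau}\log\frac{|y|}{\omega(\xi)}=\beta(\xi)(\dot\xi-1)\le0 .$$

So $|y|\le r_0\omega(\xi)$ and $b'|y|^2\le1/4$ there. For $\xi\ge\xi_*$ we have $b'\le\chi\beta'\le4\beta'(\xi_*)$ and $|y|\le r_0\omega(\xi_*)\le\theta$. Thus $b'|y|^2\le4Kr_0^2=1$. In both ranges $\dot\xi\ge1/2$. $\square$

Rescaling gives a funnel of any length $\ell$, for radii up to $r_0\ell$. The trajectories of $-F(-\xi,y)$ are the mirror images of those of $F$, traversed backwards. This *mirror funnel* therefore undoes the change in $y$ exactly.

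*Proof of Lemma 2.4.* Replacing $\eta$ by $\eta'<\eta$ changes each time average by at most $2(1-\eta'/\eta)$. We may thus assume that $\eta$ is strictly smaller than every gap. By moving $\pi$ along the flow, we may also assume $s_1=0$. Let $R_k$ be the box of $U_k$, and fix a small $\alpha>0$.

**Step 1: packing.** For small $\delta$, each $R_k$ contains $N=\lceil(1-\alpha)\delta^{-d}\rceil$ disjoint translates of the brick

$$(0,|R_k|\delta)\times(0,\delta)^{d-1}.$$

Number them $1,\dots,N$. Choose $\ell>0$ with $6\ell\le\alpha\delta\min_k|R_k|$. By Vitali's covering theorem, there are finitely many disjoint closed balls in $(0,\delta)^{d-1}$, of radii at most $r_0\ell$, that fill at least a fraction $1-\alpha$ of it.

In every brick, form the cylinders over these balls with axial interval $[\ell,|R_k|\delta-\ell]$. Divide each cylinder into five consecutive parts: an entry zone, a buffer, a *core*, a second buffer and an exit zone. Each part other than the core has length $\ell$.

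A *chain* $c$ is a choice of a brick number and a ball. It has one cylinder in each $R_k$, all of the same radius. Let $U_{k,c}$ be uniform on its $k$-th core. Let $\mu_c$ be proportional to the volume of its ball, with $\sum_c\mu_c=1$. Then $\sum_c\mu_cU_{k,c}$ is uniform on a subset of $R_k$ of relative volume at least $(1-\alpha)^3$. Hence

$$\Big\|\sum_c\mu_cU_{k,c}-U_k\Big\|\le6\alpha. \tag{2}$$

The weights $\mu_c$ do not depend on $k$.

**Step 2: routing.** For each chain we choose a smooth embedded arc in $B$ that runs along the axes of its cylinders, in the order $k=1,\dots,m$. It is straight near each axis and meets no cylinder elsewhere. Arcs of different chains are disjoint.

To construct the arcs, extend each axis slightly at both ends, and add polygonal connections between the tips one at a time. At every stage the cylinders and connections form finitely many disjoint, contractible, compact sets, because no connection closes a cycle. Since $d\ge2$, their complement in $B$ is connected by Alexander duality. The next two tips can therefore be joined by a simple polygonal arc in that complement. Finally, round the corners.

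**Step 3: coordinates.** Parametrize the arc of a chain by arc length, as $\gamma(\xi)$. Choose an orthonormal normal frame $\nu_1,\dots,\nu_{d-1}$ with $\nu_j'=-\kappa_j\gamma'$, where $\kappa_j=\gamma''\cdot\nu_j$ (Bishop, 1975). In the coordinates

$$X(\xi,y)=\gamma(\xi)+\sum_jy_j\nu_j(\xi),$$

the Euclidean metric is

$$(1-\kappa(\xi)\cdot y)^2d\xi^2+|dy|^2. \tag{3}$$

On the straight portions $\kappa=0$. Because the cross-sections are round, each cylinder is the product of a $\xi$-interval with $\{|y|\le r\}$, where $r$ is the radius of the chain.

The map $X$ is injective on the compact union of these products and the axis $\{y=0\}$, and it is a local diffeomorphism there. It is therefore a diffeomorphism on a neighbourhood of this union. Choose the neighbourhoods so that their images lie in $B$ and are disjoint for different chains. For small $\theta>0$, each contains the tube $\{|y|\le\theta\}$ along the connections.

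**Step 4: trajectories.** On this neighbourhood define $V_0=\xi-\frac12\tilde b(\xi)|y|^2$, choosing $\tilde b$ as follows.

- On each exit zone, $V_0$ is a translate of the funnel of length $\ell$ with final radius at most $\theta$.
- On each entry zone, it is a translate of the mirror of that funnel.
- Elsewhere $\tilde b=0$.

Consider the gradient trajectory that starts on the entrance face of the first core at transverse position $y$. It keeps this position through the core and the buffer. The exit funnel moves it into the thin tube. There $V_0=\xi$, so by (3) its transverse position is constant. The next entry funnel restores the value $y$.

By induction, the trajectory stays in the cylinders and tubes, and crosses every core at the same transverse position $y$. Along all these trajectories $V_0$ is strictly increasing, and $|\nabla V_0|$ has a uniform positive lower bound. On cores and buffers, $V_0=\xi$ and $|\nabla V_0|=1$.

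**Step 5: timing.** Put $V=\varphi\circ V_0$ with $\varphi$ smooth and $\varphi'>0$. This changes the speed of the trajectories and leaves their paths unchanged. The time needed to cross a range of levels $z$ of $V_0$ is

$$\int\frac{dz}{\varphi'(z)\,|\nabla V_0|^2}.$$

Choose $\varphi'$ as follows.

- On the levels of the $k$-th core, it equals the length of that core divided by $\eta$.
- On the levels from the start of an exit zone to the end of the next entry zone, it equals a large constant $\sigma$.
- On the two buffers between cores $k$ and $k+1$, it interpolates smoothly, with total integral $\int dz/\varphi'=s_{k+1}-s_k-\eta$. This is possible because the right side is positive.

The trajectory with label $y$ then enters core $k$ at a time $\tau_k(y)$ with

$$|\tau_k(y)-s_k|\le C/\sigma,$$

where $C$ does not depend on $\sigma$ or $y$. It crosses that core at constant speed in time $\eta$.

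Multiply $V$ by a cutoff supported in the coordinate neighbourhood and equal to one near the cylinders and tubes. Summing over chains gives a potential in $C_c^\infty(B)$ with the same trajectories and timing.

**Step 6: the measure.** Let $\pi_c$ be uniform on the entrance face of the first core of chain $c$. Consider the map that sends $(\tau,y)$ to the position at time $\tau$ of trajectory $y$, and take $y$ uniform. If $\tau$ is uniform on $[\tau_k(y),\tau_k(y)+\eta]$, the image law is $U_{k,c}$. If $\tau$ is uniform on $[s_k,s_k+\eta]$, it is $\eta^{-1}\int_{s_k}^{s_k+\eta}\Phi_{\tau\#}\pi_c\,d\tau$.

These two laws differ by at most $2C/(\sigma\eta)$ in norm. Set $\pi=\sum_c\mu_c\pi_c$. By (2), the total error is at most $6\alpha+2C/(\sigma\eta)$. Take $\alpha$ small and then $\sigma$ large. $\square$

### A.4 Proof of Theorem 2.2

We first pass from smooth potentials to networks.

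**Lemma A.2.** *Let $\Phi\in\mathcal G$, let $\rho$ be a density, and let $T,\varepsilon>0$. There is $\Psi\in\mathcal R$ with $\sup_{0\le t\le T}\|\Psi_{t\#}\rho-\Phi_{t\#}\rho\|\le\varepsilon$.*

*Proof.* Pushforward is a contraction, so we may assume $\rho\in C_c^\infty$. Let $V$ be the potential of $\Phi$. The densities $\rho_t=\Phi_{t\#}\rho$ are smooth and supported in a fixed compact subset of an open ball $B$.

Let $v$ be a smooth Lipschitz field with flow $\Psi$. Then

$$\partial_t\rho_t+\operatorname{div}(v\rho_t)=\operatorname{div}\big((v-\nabla V)\rho_t\big).$$

Duhamel's formula gives, for $t\le T$,

$$\|\rho_t-\Psi_{t\#}\rho\|\le\int_0^T\big\|\operatorname{div}\big((v-\nabla V)\rho_s\big)\big\|\,ds\le C\,\|v-\nabla V\|_{W^{1,\infty}(B)},$$

with $C$ independent of $v$. The final bound extends to all Lipschitz $v$ by mollification, because the flows converge and $\|\cdot\|$ is weakly lower semicontinuous.

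Approximate $V$ in $C^2(\overline B)$ by a polynomial. Every polynomial is a finite sum $\sum_jf_j(a_j\cdot x)$ of univariate polynomials of linear forms, so its gradient is $\sum_ja_jf_j'(a_j\cdot x)$. On a bounded interval, the piecewise linear interpolants of $f_j'$ converge in $W^{1,\infty}$. Each interpolant is, on that interval, a linear combination of functions $(\cdot+b)_+$. So fields of the form defining $\mathcal R$ approximate $\nabla V$ in $W^{1,\infty}(B)$. $\square$

*Proof of Theorem 2.2.* We have $E_{\mathcal A}\le E_{\mathcal R}$ by inclusion, and $E_{\mathcal R}\le E_{\mathcal G}$ by Lemma A.2. It remains to prove $E_{\mathcal G}\le D\le E_{\mathcal A}$.

**Upper bound.** Take $w,S,U_s,q_i$ from Lemma 2.3. Apply Lemma 2.4 to the elements of $S\subset\mathbb R$ in increasing order, and write

$$\bar U_s=\frac1\eta\int_s^{s+\eta}\Phi_{\tau\#}\pi\,d\tau .$$

Then $\Phi_{t\#}\bar U_s=\bar U_{s+t}$. Hence $\|\Phi_{t_i\#}U_s-U_{s+t_i}\|\le2\varepsilon$ for $s\in\operatorname{supp}w$. Averaging over $w$ gives $\|\Phi_{t_i\#}q_0-q_i\|\le2\varepsilon$. So $E_{\mathcal G}\le D+(2n+3)\varepsilon$.

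**Lower bound.** Let $\Phi\in\mathcal A$ and $H\in\mathcal H_n$. Put $\rho_s=\Phi_{s\#}\rho$ and $I=I_H(\rho_{t_0},\dots,\rho_{t_n})$. By Lemma 2.1,

$$I_H(\rho_{t_0-s},\dots,\rho_{t_n-s})=I\qquad(s\in\Gamma). \tag{4}$$

For a finite set $F\subset\Gamma$, let $F^-=\bigcap_i(F+t_i)$ and $F^+=\bigcup_i(F+t_i)$. For $x\in\mathbb R^d$ define $w^x(s)=\rho_{-s}(x)\mathbf 1_F(s)$, with windows $W^x_s$. This is a nonnegative multiple of a pulse, so

$$\sum_{s\in F^+}H(W^x_s)\le M_{\mathbf t}(H)\sum_{s\in F}\rho_{-s}(x).$$

Integrate over $x$. By (4), each $s\in F^-$ contributes $I$. Each other $s\in F^+$ contributes at least $-(n+1)$. Thus

$$|F^-|\,I-(n+1)\,|F^+\setminus F^-|\le M_{\mathbf t}(H)\,|F|.$$

The group $\Gamma$ is finitely generated and torsion-free, so it is isomorphic to some $\mathbb Z^k$. Along growing cubes $F$ we have $|F^\pm|/|F|\to1$. Hence $I\le M_{\mathbf t}(H)$, and

$$I_H(\mathbf p)-M_{\mathbf t}(H)\le I_H(\mathbf p)-I\le\sum_i\|p_i-\rho_{t_i}\| .$$

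Take the supremum over $H$ and the infimum over $\Phi$ and $\rho$. $\square$

### A.5 Proof of Corollary 2.5

The nonzero windows of a one-point pulse are the basis vectors $e_0,\dots,e_n$. Hence

$$M_{\mathbf t}(H)\ge\sum_iH(e_i)=\int\sum_ip_i\,H(e_i).$$

Let $z_j$ be the largest coordinate of $z$. Both $H(z)$ and $\sum_iz_iH(e_i)$ are within $|z|_1-z_j$ of $z_jH(e_j)$. Setting $z=\mathbf p(x)$ and integrating proves the inequality.

For the second claim, approximate $p_1,\dots,p_n$ weakly by finitely supported measures with pairwise disjoint supports. Spread each atom uniformly over a ball of radius $r$, obtaining densities $p_i'$. As $r\to0$ the balls become disjoint and their total $p_0$-mass vanishes. So $\operatorname{err}(p_0,p_1',\dots,p_n')\to0$. Apply the inequality and Theorem 2.2, and replace the initial density by $p_0$. $\square$

### A.6 Proofs of Theorem 3.1 and Corollary 3.2

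*Proof of Theorem 3.1.* Here $\Gamma=h\mathbb Z$. With $x_j=w(-jh)$, the windows of a pulse are the blocks $x_{j:j+n}=(x_j,\dots,x_{j+n})$.

For $G\in\mathcal H_{n-1}$, the function $H(z)=\frac12[G(z_{1:n})-G(z_{0:n-1})]$ belongs to $\mathcal H_n$. Its sum over the windows of any pulse telescopes to zero. So $M_{\mathbf t}(H)=0$, and $D\ge\Delta/2$.

For the other inequality we construct a sub-action, as in ergodic optimization (see Jenkinson, 2019). Fix $H\in\mathcal H_n$. Put $c=M_{\mathbf t}(H)/(n+1)$ and $\tilde H(z)=H(z)-c|z|_1$. Every finitely supported nonnegative sequence satisfies

$$\sum_{j\in\mathbb Z}\tilde H(x_{j:j+n})\le0. \tag{5}$$

For $z\in\mathbb R_+^n$ define

$$G(z)=\sup\Big\{\sum_{j\le0}\tilde H(x_{j:j+n})\ :\ (x_j)_{j\le n}\ge0\text{ finitely supported},\ x_{1:n}=z\Big\}.$$

Extend the sequence by zeros and apply (5). The omitted windows depend only on $z$, so $G(z)$ is finite and $G(0)=0$. The function $G$ is homogeneous. Appending one entry to a sequence gives

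$$\tilde H(z_{0:n})\le G(z_{1:n})-G(z_{0:n-1}). \tag{6}$$

In the definition of $G$, the entry $z_i$ occurs in $n-i+1\le n$ windows. Therefore

$$G_1(z)=G(z)+c\sum_{i=1}^n(n-i+1)z_i$$

is a supremum of $n$-Lipschitz functions, and $G_1/n\in\mathcal H_{n-1}$. Now integrate (6) at $z=\mathbf p(x)$. The linear terms cancel because all densities have mass one, so

$$I_H(\mathbf p)-M_{\mathbf t}(H)\le I_{G_1}(p_1,\dots,p_n)-I_{G_1}(p_0,\dots,p_{n-1})\le n\Delta .$$

The last assertion follows because $\mathcal H_{n-1}$ is closed under negation and its integrals determine the posterior law. $\square$

*Proof of Corollary 3.2.* We have $\Delta=0$, so $E_{\mathcal G}=E_{\mathcal R}=0$. The first claim follows from

$$\|\Phi_{T\#}p_0-p_1\|\le\|\rho-p_0\|+\|\Phi_{T\#}\rho-p_1\|.$$

For compactly supported densities, the boxes of Lemma 2.3 and the support of $V$ can be kept in a ball $B$ that does not depend on $\varepsilon$. Carry out the approximation of Lemma A.2 on the doubled ball $2B$. The network field is then arbitrarily small on $2B\setminus B$, so trajectories from $B$ remain in $2B$ until time $T$. On a fixed bounded set, convergence in total variation implies convergence in each Wasserstein distance of finite order. $\square$

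### A.7 Proof of Theorem 3.3

Shift time so that the mixture is observed at $0$, $P$ at $a$ and $Q$ at $b$. Let $\rho_0,\rho_a,\rho_b$ be the model laws, and let $\varepsilon_0,\varepsilon_a,\varepsilon_b$ be their total variation distances from the targets.

In both settings of the theorem there are commuting, positive, mass-preserving linear operators $K_a,K_b$ on measures with $\rho_a=K_a\rho_0$ and $\rho_b=K_b\rho_0$. Put $\mu=K_b\rho_a=K_a\rho_b$.

Choose a set $A$ with $P(A)=1$ and $Q(A)=0$. Since $P\le2\cdot\frac{P+Q}2$, the positive part $(\rho_a-2\rho_0)_+$ has mass at most $\varepsilon_a+2\varepsilon_0$. Apply $K_b$ to $\rho_a\le2\rho_0+(\rho_a-2\rho_0)_+$. This gives

$$\mu(A)\le2\rho_b(A)+\varepsilon_a+2\varepsilon_0\le2\varepsilon_b+\varepsilon_a+2\varepsilon_0 .$$

By symmetry, $\mu(A^c)\le2\varepsilon_a+\varepsilon_b+2\varepsilon_0$. Adding the two bounds yields $1\le3\varepsilon_a+3\varepsilon_b+4\varepsilon_0$. $\square$

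### A.8 Proof of Theorem 4.1

By Lemma 2.1, $I_H(\Phi_{t_0+s\#}p_0,\dots,\Phi_{t_n+s\#}p_0)$ is independent of $s$. This property passes to $L^1$ limits, which proves necessity.

For sufficiency, Lemma A.2 reduces the claim to $\mathcal G$. Choose $h=T/n$ so that $\|p_t-p_{t'}\|\le\varepsilon$ whenever $|t-t'|\le h$. By shift-invariance and Theorem 3.1, the snapshots $(p_{ih})_{i=0}^n$ have $D=0$. Lemma 2.3 gives a pulse on $h\mathbb Z$ with $\sum_i\|q_i-p_{ih}\|\le\varepsilon$.

Apply Lemma 2.4 with $\eta=h$, and set

$$\bar\rho=\int f(\tau)\,\Phi_{\tau\#}\pi\,d\tau,\qquad f=\frac1h\sum_sw(s)\mathbf 1_{[s,s+h)} .$$

Then $\|\Phi_{ih\#}\bar\rho-q_i\|\le\varepsilon$ for $i=0,\dots,n$. For $0\le\tau\le h$,

$$\|\Phi_{\tau\#}\bar\rho-\bar\rho\|\le\|f(\cdot-\tau)-f\|_{L^1(\mathbb R)}\le\sum_s|w(s-h)-w(s)|=\|q_1-q_0\|\le2\varepsilon .$$

The equality uses the disjointness of the boxes. Writing $t=ih+\tau$, we obtain $\|\Phi_{t\#}\bar\rho-p_t\|\le5\varepsilon$. Since $\|\bar\rho-p_0\|\le2\varepsilon$, the flow started from $p_0$ has error at most $7\varepsilon$ on $[0,T]$. $\square$

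### A.9 Proof of Theorem 4.2

Suppose $P=\mathcal N(m,cI)$. Choose the schedule so that $\log(c+u(t))$ is affine in $t$. A flow of dilations about $m$ then follows the path exactly.

Conversely, suppose there are $L_k\to\infty$ and models with schedules $u_k$ and errors $\varepsilon_k\to0$. Reversing time if necessary, assume each schedule is increasing. We show that $P$ is an isotropic Gaussian. Let $X\sim P$ and $Z\sim\mathcal N(0,I)$ be independent.

**Step 1: every triple has a Gaussian posterior law.** Fix noise levels $u_0\le a_0<a_1<a_2$. For large $k$, shift their three times $u_k^{-1}(a_i)$ by a common amount so that the last becomes $1$. Let $b_0^k<b_1^k<b_2^k=L_k$ be the noise levels at the shifted times. By Lemma 2.1, every $H\in\mathcal H_2$ satisfies

$$\big|I_H(g_{a_0},g_{a_1},g_{a_2})-I_H(g_{b_0^k},g_{b_1^k},g_{b_2^k})\big|\le6\varepsilon_k. \tag{7}$$

Dividing space by $\sqrt{L_k}$ does not change the second integral. It turns $g_{b_i^k}$ into the law $\nu_i^k$ of

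$$X/\sqrt{L_k}+\sqrt{b_i^k/L_k}\,Z .$$

Pass to a subsequence along which $b_i^k/L_k\to c_i$, where $0\le c_0\le c_1\le c_2=1$. If $c_i>0$, then $\nu_i^k\to\mathcal N(0,c_iI)$ in $L^1$, by conditioning on $X$ and using bounded convergence.

If $c_0=0$, then $\nu_0^k$ converges weakly to a point mass, so $\|\nu_0^k-\nu_2^k\|\to2$. But (7) with $H=|z_0-z_2|$ shows that this limit is $\|g_{a_0}-g_{a_2}\|$, which is less than $2$ because both densities are positive. Hence all $c_i$ are positive.

Letting $k\to\infty$ in (7), the triple $(g_{a_i})_i$ has the same posterior law as $(\mathcal N(0,c_iI))_i$. Moreover $c_0\ne c_1$, because $g_{a_0}$ and $g_{a_1}$ have different characteristic functions.

**Step 2: the log ratios are collinear.** For that Gaussian triple $(q_0,q_1,q_2)$, the function $\log(q_2/q_0)$ is an affine function of $\log(q_1/q_0)$. This is a property of the posterior law. It therefore holds for $(g_{a_i})_i$ almost everywhere, and everywhere by continuity.

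Keep $a_0,a_1$ fixed and put $S=\log(g_{a_1}/g_{a_0})$. For each $u>a_1$ we obtain a scalar $\beta(u)$ with

$$\nabla^2\log g_u=\nabla^2\log g_{a_0}+\beta(u)\nabla^2S. \tag{8}$$

**Step 3: large noise.** Differentiating the Gaussian convolution gives

$$u\,\nabla^2\log g_u(x)=-I+u^{-1}\operatorname{Cov}\big(X\mid X+\sqrt u\,Z=x\big).$$

The last term is positive semidefinite, with trace at most

$$\frac{\mathbb E\big[u^{-1}|X-x|^2e^{-|X-x|^2/2u}\big]}{\mathbb E\big[e^{-|X-x|^2/2u}\big]} .$$

This tends to zero by bounded convergence. Hence, for every $x$,

$$u\,\nabla^2\log g_u(x)\to-I\qquad(u\to\infty). \tag{9}$$

By (9), the left side of (8) tends to zero and is not constant in $u$. So $\nabla^2S$ is not identically zero, $\beta(u)$ has a finite limit $\beta_\infty$, and $\nabla^2\log g_{a_0}=-\beta_\infty\nabla^2S$. Now (8) and (9) give

$$u\big(\beta(u)-\beta_\infty\big)\nabla^2S(x)\to-I\qquad\text{for every }x.$$

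The scalar factor does not depend on $x$. Therefore $\nabla^2S$ is a constant multiple of $I$, and so is $\nabla^2\log g_{a_0}$. Since $g_{a_0}$ is a density, it equals $\mathcal N(m,c'I)$ for some $m$ and some $c'>0$.

The characteristic function of $P$ is then $\xi\mapsto\exp\big(i\,m\cdot\xi-\frac12(c'-a_0)|\xi|^2\big)$. It is bounded, so $c'\ge a_0$ and $P=\mathcal N(m,(c'-a_0)I)$. $\square$
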